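# Feasibility of the superiorized viscosity algorithm with nonsummable steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Zhao and He proved that summable steps along normalized subgradients of a convex function do not change the limit of the viscosity algorithm. We study how far these steps can be enlarged, under the usual conditions on the viscosity weights $\alpha_k$. We first characterize the step sequences that never change the limit. Every other sequence loses feasibility on one fixed planar problem, for a suitable choice of subgradients.

Our main result treats steps asymptotic to $c\alpha_k$, $c>0$. Among nonexpansive mappings of a real Hilbert space with a fixed point, it classifies those for which all such runs approach the fixed point set. This happens exactly when the mapping rotates no disc and reverses no segment, with two exceptions: local reflections of the line and local irrational rotations of the plane. For all these mappings, every run is relatively compact and has a cluster point whose objective value is at most that of the unperturbed limit. For arbitrary nonexpansive mappings with a fixed point, the upper limit of the residual is at most $c/(1-\rho)$, where $\rho$ is the contraction constant. This bound is sharp.

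**Keywords:** superiorization; viscosity algorithm; nonsummable perturbations; nonexpansive mapping; invariant measure

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T,f:H\to H$ satisfy

$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\rho\|x-y\|,\qquad \forall x,y\in H,$$

with $\rho\in[0,1)$. Thus $T$ is nonexpansive and $f$ is a contraction. The fixed point set $Fix(T)$ is assumed nonempty.

The viscosity method of Moudafi [1] (see also [2]) generalizes Halpern's iteration [3]. We use it in the form

$$x^{k+1}=T_kx^k,\qquad T_kx=T\big(\alpha_kf(x)+(1-\alpha_k)x\big).\tag{1}$$

The weights $\alpha_k\in(0,1)$ always satisfy:

(C1) $\alpha_k\to0$;

(C2) $\sum_k\alpha_k=\infty$;

(C3) $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$ or $\alpha_k/\alpha_{k+1}\to1$.

We write $a_k=(1-\rho)\alpha_k$, so that $T_k$ is $(1-a_k)$-Lipschitz.

**Theorem 1.1** (Yang and He [4]) *Every sequence* (1) *converges strongly to the unique $y^*\in Fix(T)$ such that $\langle f(y^*)-y^*,x-y^*\rangle\le0$ for all $x\in Fix(T)$.*

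Superiorization [5–7] inserts steps that reduce an objective $\phi$ into a feasibility-seeking algorithm. Dong, Zhao and He [8] applied it to (1), with normalized subgradient steps of summable length, and proved that the iterates still converge to $y^*$. Resilience to summable perturbations was later proved for other strongly convergent methods [9, 10]. Whether superiorization actually lowers $\phi$ is in general only partly understood [11]. For the algorithm of [8] it does not do so in the limit, because $y^*$ is independent of $\phi$. By Xu's lemma [12], the same is true for steps of length $o(\alpha_k)$. Steps of order $\alpha_k$ are therefore the first natural case in which $\phi$ can matter.

The closest results that we know for nonsummable steps restrict either the direction or the mapping. Yamada's hybrid steepest descent method [13] allows any nonexpansive $T$, but uses a strongly monotone Lipschitz vector field. Normalized subgradients need not be monotone or continuous. Hishinuma and Iiduka [14] use normalized subgradients and obtain, under further hypotheses, a subsequence converging weakly to a constrained minimizer. Their mapping is firmly nonexpansive.

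In this article we keep the algorithm of [8], with a general nonexpansive $T$, and drop summability. Section 3 finds the exact range of steps for which the conclusion of [8, Theorem 4.1] holds. Outside that range even feasibility fails for some $T$, so any further improvement must restrict the mapping. The main result, Theorem 4.1, gives the exact restriction for steps asymptotic to a multiple of $\alpha_k$. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 gives a sharp bound on the loss of feasibility.

We need two lemmas on recursions. The first follows by applying the lemma of [12] to $(r_k-s)^+$ for $s>\limsup g_k$.

**Lemma 1.1** ([12]) *Let $\lambda_k\in(0,1)$ with $\sum\lambda_k=\infty$, and let $\varepsilon_k\ge0$ be summable. If real sequences satisfy $r_{k+1}\le(1-\lambda_k)r_k+\lambda_kg_k+\varepsilon_k$ for large $k$, then $\limsup r_k\le\limsup g_k$.*

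A Banach limit is a positive, shift-invariant linear functional $L$ on $\ell^\infty$ with $L(1)=1$. Banach limits were used for Halpern's iteration by Shioji and Takahashi [15].

**Lemma 1.2** *For every sequence of integers $k_i\to\infty$ there is a Banach limit $L$ with the following property. If $\{g_k\}$ is bounded and $r_{k+1}\le(1-a_k)r_k+\alpha_kg_k$ for all $k$, then*

$$\liminf_{i\to\infty}r_{k_i}\le\frac{L(g)}{1-\rho}.$$

*Proof* For $j<k$, put $w_{k,j}=a_j\prod_{l=j+1}^{k-1}(1-a_l)$. Then $\sum_jw_{k,j}\to1$, $w_{k,0}\to0$ and $w_{k,k-1}\to0$. The variation $V_k=\sum_{j=1}^{k-1}|w_{k,j}-w_{k,j-1}|$ satisfies

$$V_{k+1}\le(1-a_k)V_k+a_ka_{k-1}+|a_k-a_{k-1}|,$$

so $V_k\to0$ by (C3) and Lemma 1.1. Hence the limit of $\sum_jw_{k_i,j}g_j$ along a fixed free ultrafilter in $i$ defines a Banach limit $L(g)$. Unrolling the recursion gives the inequality. □

Let $\{\zeta_k\}$ lie in a compact metrizable space. Its *$L$-distribution* is the Borel probability measure $\pi$ such that $\int h\,d\pi=L(\{h(\zeta_k)\})$ for all continuous $h$. Shifting the sequence does not change $\pi$. Since $L$ vanishes on finitely supported sequences, every point of $\operatorname{supp}\pi$ is the limit of a subsequence of $\{\zeta_k\}$.

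## 2 The superiorized viscosity algorithm

Let $\phi:H\to\mathbb R$ be convex and continuous. Put $D(x)=\{0\}$ if $x$ minimizes $\phi$ on $H$, and $D(x)=\{s/\|s\|:s\in\partial\phi(x)\}$ otherwise. The subgradient inequality gives

$$u\in D(x),\quad\phi(x')\le\phi(x)\quad\Longrightarrow\quad\langle u,x-x'\rangle\ge0.\tag{2}$$

The following is [8, Algorithm 4.1] without the summability condition.

**Algorithm 2.1** Fix integers $N_k\ge1$ and steps $\beta_{k,n}>0$ for $0\le n<N_k$.

(0) *Initialization:* Choose $y^0\in H$.

(1) *Inner loop:* Put $y^{k,0}=y^k$. For $0\le n<N_k$, choose $u^{k,n}\in D(y^{k,n})$ and set $y^{k,n+1}=y^{k,n}-\beta_{k,n}u^{k,n}$.

(2) *Viscosity step:* Set $y^{k+1}=T_k(y^{k,N_k})$ and return to (1).

We call $\{y^k\}$ a *run* and write $b_k=\sum_n\beta_{k,n}$. In [8] it is also assumed that $\{N_k\}$ is bounded, that $\beta_{k,n}\le1$, and that $\phi$ attains its minimum on $Fix(T)$. Our positive results do not need these assumptions, and our counterexamples are compatible with them.

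**Definition 2.1** The steps are *proportional* if $b_k/\alpha_k\to c\in(0,\infty)$. A run is *feasible* if it is relatively compact in norm and all its cluster points belong to $Fix(T)$.

A feasible run satisfies $\operatorname{dist}(y^k,Fix(T))\to0$, and hence $\|y^k-Ty^k\|\to0$.

In place of monotonicity we use the following property of $D$, which resembles Brézis pseudomonotonicity [16].

**Lemma 2.1** *If $x_i\rightharpoonup x$, $u_i\in D(x_i)$ and $\phi(x')\le\phi(x)$, then $\liminf_i\langle u_i,x_i-x'\rangle\ge0$.*

*Proof* If $x'$ minimizes $\phi$, use (2). Otherwise choose $q$ with $\phi(q)<\phi(x')$. For $t\in(0,1)$, convexity and weak lower semicontinuity give

$$\phi(x'+t(q-x'))<\phi(x)\le\liminf_i\phi(x_i).$$

By (2), $\langle u_i,x_i-x'\rangle\ge-t\|q-x'\|$ for large $i$. Let $t\to0$. □

**Lemma 2.2** *Let $b_k=O(\alpha_k)$. Then every run is bounded and $\|y^{k+1}-Ty^k\|=O(\alpha_k)$. Moreover, for each $k$ and $p\in Fix(T)$, one of the pairs $(y^{k,n},u^{k,n})$, denoted by $(\hat y^k,\hat u^k)$, satisfies*

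$$\begin{aligned}\|y^{k+1}-p\|^2\le{}&(1-2a_k)\|y^k-p\|^2+2\alpha_k\langle f(p)-p,y^k-p\rangle\\&-2b_k\langle\hat u^k,\hat y^k-p\rangle+M\alpha_k^2.\end{aligned}\tag{3}$$

*The constant $M$ is independent of $k$ and uniform for $p$ in bounded sets.*

*Proof* We have $\|y^{k,n}-y^k\|\le b_k$. Boundedness follows from

$$\|y^{k+1}-p\|\le(1-a_k)\|y^k-p\|+b_k+\alpha_k\|f(p)-p\|.$$

The point at which $T$ is evaluated in iteration $k$ is therefore

$$y^k+\alpha_k(f(y^k)-y^k)-\sum_n\beta_{k,n}u^{k,n}+O(\alpha_k^2).$$

This proves the second assertion. To obtain (3), expand the squared distance of this point from $p$ and use

$$\langle f(y)-y,y-p\rangle\le-(1-\rho)\|y-p\|^2+\langle f(p)-p,y-p\rangle.$$

Replace $\langle u^{k,n},y^k-p\rangle$ by $\langle u^{k,n},y^{k,n}-p\rangle$, at a total cost of $O(\alpha_k^2)$. Finally, choose the $n$ that minimizes the latter quantity. □

The next proposition shows what proportional steps gain when feasibility is kept. Its proof is the classical ball argument for normalized subgradients [17].

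**Proposition 2.1** *Let $b_k/\alpha_k\to c>0$ and let $\{y^k\}$ be a feasible run. Let $z$ minimize $\phi$ over its cluster points. Then $\phi(z)\le\phi(y^*)$. Moreover,*

$$\phi(z)\le\sup_{\|x-p\|\le\delta}\phi(x)\quad\text{whenever }p\in Fix(T)\text{ and }\delta>\frac{\|f(p)-p\|^2}{4(1-\rho)c}.$$

*Proof* Suppose that $p\in Fix(T)$, $\delta>0$ and $\sup_{\|x-p\|\le\delta}\phi(x)<\phi(z)$. We have $\liminf\phi(\hat y^k)=\phi(z)$. So for large $k$ the vector $\hat u^k$ has norm one, and (2) with $x'=p+\delta\hat u^k$ gives $\langle\hat u^k,\hat y^k-p\rangle\ge\delta$. Now (3) and (C2) force

$$\limsup_k\Big(\langle f(p)-p,y^k-p\rangle-(1-\rho)\|y^k-p\|^2\Big)\ge c\delta.$$

The left side is at most $\|f(p)-p\|^2/(4(1-\rho))$, which proves the second assertion. For $p=y^*$ it is at most $0$, by feasibility and the inequality defining $y^*$. Hence the supposition fails at $y^*$ for every $\delta>0$, and continuity gives $\phi(z)\le\phi(y^*)$. □

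In particular, if $y^*$ does not minimize $\phi$ on $Fix(T)$, then feasible runs have $\phi(z)<\phi(y^*)$ once $c$ is large enough.

## 3 The steps that are admissible for every mapping

Define $B_0=0$ and $B_{k+1}=(1-\alpha_k)B_k+b_k$. By Lemma 1.1, $B_k\to0$ whenever $b_k$ is the sum of a summable sequence and a sequence that is $o(\alpha_k)$.

**Theorem 3.1** *For given weights and steps, the following are equivalent.*

(i) *$B_k\to0$.*

(ii) *For all $H,T,f,\phi$, every run converges strongly to $y^*$.*

(iii) *For $H=\mathbb R^2$, $T(x_1,x_2)=(-x_1,0)$, $f=0$ and $\phi(x)=x_1+|x_2|$, every run from the origin satisfies $\|y^k-Ty^k\|\to0$.*

*Proof* Assume (i), and put $d_k=\|y^k-x^k\|$ with $x^k$ as in (1). Then $d_{k+1}\le(1-a_k)d_k+b_k$, so

$$d_{k+1}-B_{k+1}\le(1-a_k)(d_k-B_k)+\rho\alpha_kB_k.$$

Lemma 1.1 gives $d_k\to0$, and Theorem 1.1 gives (ii). Clearly (ii) implies (iii).

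In (iii), the iterates have the form $y^k=(t_k,0)$, with residual $2|t_k|$. In each inner loop we may use the subgradient $(1,0)$ throughout, or subgradients $(1,\pm1)$ throughout. Hence

$$t_{k+1}=-(1-\alpha_k)(t_k-m_kb_k),$$

where $m_k\in\{1,1/\sqrt2\}$ can be chosen freely. Put $\gamma=1-1/\sqrt2$ and take two runs with $m_k-m_k'=(-1)^{k+1}\gamma$. Then $\Delta_k=(-1)^k(t_k-t_k')$ satisfies $\Delta_{k+1}=(1-\alpha_k)(\Delta_k+\gamma b_k)$. Thus $\Delta_k\ge\gamma(1-\max_j\alpha_j)B_k$, and (iii) implies (i). □

Consequently, steps that can change the limit on some problem lose feasibility on another. The proof exploits the choice of subgradients, but proportional steps can also fail for a smooth objective.

**Example 3.1** Keep $T$ and $f$ from (iii). Let $c>0$, $N_k=1$ and $b_k=\min\{1,c\alpha_k\}$. Consider the strongly convex quadratic

$$\phi(x)=x_1+x_2+\tfrac12(x_1+\lambda x_2)^2+\tfrac12x_2^2,\qquad\lambda>1+4\sqrt2/c.$$

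A run from $(t_0,0)$ satisfies $t_{k+1}=-(1-\alpha_k)(t_k-b_km(t_k))$, where

$$m(t)=\frac{1+t}{\sqrt{(1+t)^2+(1+\lambda t)^2}},\qquad -c\,m'(0)=\frac{c(\lambda-1)}{2\sqrt2}>2.$$

For large $k$, the update multiplies distances in a fixed interval around $0$ by at least $(1-\alpha_k)(1+2\alpha_k)\ge1$. So any two runs tending to $0$ eventually coincide. Each update is real analytic and nonconstant, and therefore has countable fibers. Hence the residual tends to $0$ for at most countably many $t_0$.

## 4 The mappings that admit proportional steps

**Definition 4.1** A *rotating disc* of $T$ consists of a center $p\in H$, a subspace $E$, an isometry $U$ of $E$ and a radius $R>0$ such that

$$T(p+x)=p+Ux,\qquad x\in E,\ \|x\|\le R.$$

Here either $\dim E=1$ and $U=-I$, or $\dim E=2$ and $U$ is a rotation through an angle $\theta\notin\pi\mathbb Z$. The disc is *exceptional* if $E=H$ and, in the two-dimensional case, $\theta/\pi$ is irrational.

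**Theorem 4.1** *For a nonexpansive $T:H\to H$ with $Fix(T)\ne\emptyset$, the following are equivalent.*

(i) *Every run is feasible, for all contractions $f$, all continuous convex $\phi$, all weights satisfying* (C1)–(C3) *and all proportional steps.*

(ii) *For all such data, every run satisfies $\liminf\|y^k-Ty^k\|=0$.*

(iii) *Either $T$ has no rotating disc, or it has an exceptional one.*

Clearly (i) implies (ii). Theorems 4.2 and 4.3 below show that (iii) implies (i), and Theorem 5.1 shows that (ii) implies (iii).

**Remark 4.1** An asymptotically regular mapping has no rotating disc, so replacing $T$ by $(I+T)/2$ always restores feasibility. Asymptotic regularity is not necessary, however. A linear nonexpansive $T$ has a rotating disc exactly when its complexification has an eigenvalue $\lambda\ne1$ with $|\lambda|=1$. Thus the shift on $\ell^2(\mathbb Z)$ satisfies (i). So do $-I$ on $\mathbb R$ and the irrational rotations of $\mathbb R^2$. In contrast, (i) fails for $-I$ on $\mathbb R^2$ and for every nontrivial rotation of $\mathbb R^3$.

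We begin with two lemmas on invariant measures. The first is a counterpart, for the weak topology, of the invariance of limiting occupation measures of pseudo-orbits [18]. It needs a separate argument because $T$ need not be weakly continuous. The second builds on the classical fact that nonexpansive dynamics is affine and isometric on limit sets [19]; see [20] for weak limit sets.

For a bounded run, let $C$ be its closed convex hull. This set is separable, and it is compact and metrizable in the weak topology. Its weak and norm Borel sets coincide. All $L$-distributions on $C$ refer to the weak topology.

**Lemma 4.1** *If $b_k=O(\alpha_k)$, then for every Banach limit $L$ the $L$-distribution $\mu$ of $\{y^k\}$ is $T$-invariant.*

*Proof* Put $s_k=\|y^k\|^2-\|y^{k+1}\|^2$, and let $\pi$ be the $L$-distribution of $(y^k,y^{k+1},s_k)$. For every $z\in H$, Lemma 2.2 gives $\|y^{k+1}-Tz\|^2\le\|y^k-z\|^2+o(1)$. Thus every $(x,x',s)\in\operatorname{supp}\pi$ satisfies

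$$\|Tz\|^2-2\langle x',Tz\rangle\le s+\|z\|^2-2\langle x,z\rangle,\qquad\forall z\in H.$$

Taking $z=x$, we obtain

$$\|x'-Tx\|^2\le s+\|x'\|^2-\|x\|^2.$$

The right side has integral zero, since $L(\{s_k\})=0$ and the first two marginals of $\pi$ equal $\mu$. Hence $x'=Tx$ almost everywhere, which proves invariance. □

**Lemma 4.2** *Let $\mu$ be a $T$-invariant Borel probability measure concentrated on a closed, bounded, separable set. Let $S$ be its support in the norm topology. Then $T$ preserves distances on $S$. If $S\not\subset Fix(T)$, then $T$ has a rotating disc.*

*Proof* The continuous nonnegative function $\|x-x'\|-\|Tx-Tx'\|$ has integral zero for $\mu\otimes\mu$. Hence it vanishes on $S\times S$. Invariance and continuity also give $T(S)\subset S$.

For a probability measure $\sigma$ on $S$, put $b=\int x\,d\sigma$ and $b'=\int Tx\,d\sigma$. Then

$$\begin{aligned}\|Tb-b'\|^2&=\int\|Tb-Tx\|^2d\sigma-\tfrac12\iint\|Tx-Tx'\|^2d\sigma\,d\sigma\\&\le\int\|b-x\|^2d\sigma-\tfrac12\iint\|x-x'\|^2d\sigma\,d\sigma=0.\end{aligned}\tag{4}$$

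In particular, the barycenter of $\mu$ is fixed. Translate it to the origin. Since $\|Tx\|\le\|x\|$ and the two sides have the same integral, $T$ preserves norms on $S$. It therefore preserves inner products there. So $T|_S$ extends to a linear isometry $U$ of $H_1=\overline{\operatorname{span}}\,S$ into itself.

The covariance operator $Qe=\int\langle x,e\rangle x\,d\mu$ is compact, self-adjoint, positive and injective on $H_1$. Invariance gives $Q=UQU^*$. As $Q$ has dense range, $U$ is onto, and so $UQ=QU$. Thus the eigenspaces of $Q$ are finite-dimensional and $U$-invariant, and their span is dense in $H_1$.

If $S\not\subset Fix(T)$, then $U\ne I$ on some eigenspace, with eigenvalue $\lambda>0$. By the normal form of orthogonal matrices, this eigenspace contains an invariant subspace $E$ on which $U$ is as in Definition 4.1. For all sufficiently small $e\in E$, the measure $\sigma=(1+\langle x,e\rangle)\mu$ is a probability measure with barycenter $\lambda e$. By (4), $T(\lambda e)=\int Ux\,d\sigma=U(\lambda e)$. This is a rotating disc. □

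**Theorem 4.2** *If $T$ has no rotating disc and $b_k=O(\alpha_k)$, then every run is feasible.*

*Proof* Every subsequence has a further subsequence with $y^{k_i}\rightharpoonup\bar y$ and $\|y^{k_i}-\bar y\|\to d$. We must show that $d=0$ and $\bar y\in Fix(T)$.

Take $L$ from Lemma 1.2, and let $\mu$ be the $L$-distribution of the run. By Lemmas 4.1 and 4.2, $\mu$ is concentrated on the closed convex set $C\cap Fix(T)$. Choose a dense sequence $\{q_j\}$ in this set. Let $P_m$ be the projection onto $K_m=\operatorname{conv}\{q_1,\dots,q_m\}$. Since $K_m$ lies in a finite-dimensional subspace, $P_m$ maps weakly convergent sequences to strongly convergent ones.

Fix $m$ and apply (3) with $p=p^k:=P_my^k$. For $r_k=\operatorname{dist}(y^k,K_m)^2$ we get $r_{k+1}\le(1-a_k)r_k+\alpha_kg_k$, with the bounded sequence

$$g_k=2\langle f(p^k)-p^k,y^k-p^k\rangle-\frac{2b_k}{\alpha_k}\langle\hat u^k,\hat y^k-p^k\rangle+M\alpha_k.$$

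Suppose that $y^k\rightharpoonup x$ and $g_k\to t$ along a subsequence. Then $p^k\to P_mx$ and $\hat y^k\rightharpoonup x$. Lemma 2.1 with $x'=x$ gives, along this subsequence,

$$\liminf\langle\hat u^k,\hat y^k-p^k\rangle\ge-\|x-P_mx\|.$$

Consequently $t\le M'\operatorname{dist}(x,K_m)$, where

$$M'=2\sup_{p\in C}\|f(p)-p\|+2\sup_k b_k/\alpha_k$$

is independent of $m$. This inequality holds on the support of the $L$-distribution of $(y^k,g_k)$. Integrating it gives $L(g)\le M'\int\operatorname{dist}(x,K_m)\,d\mu$.

On the other hand, $\|y^{k_i}-q\|^2\to d^2+\|\bar y-q\|^2$ uniformly for $q$ in the compact set $K_m$. Lemma 1.2 now yields

$$d^2+\operatorname{dist}(\bar y,Fix(T))^2\le\frac{M'}{1-\rho}\int\operatorname{dist}(x,K_m)\,d\mu.$$

The right side tends to $0$ as $m\to\infty$, by dominated convergence. □

In the exceptional cases, the powers of $U$ have dense orbits in the unit sphere of $H$. This symmetry prevents the subgradient steps from pushing outward on average.

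**Theorem 4.3** *If $T$ has an exceptional rotating disc and the steps are proportional, then every run converges to the center of the disc.*

*Proof* Translate the center to $0$. Given $k_i\to\infty$, take $L$ from Lemma 1.2. Choose $(\hat y^k,\hat u^k)$ as in (3) with $p=0$. Let $\pi$ be the $L$-distribution of $(y^k,\hat u^k)$, and let $\mu$ be its first marginal. Since $H$ is finite-dimensional and $b_k/\alpha_k\to c$, Lemma 1.2 gives

$$(1-\rho)\liminf_i\|y^{k_i}\|^2\le2\int\langle f(0),x\rangle\,d\mu-2c\int\langle u,x\rangle\,d\pi.\tag{5}$$

First we show that $\mu$ is spherically symmetric. By Lemma 4.1, the average of $\mu$ and the uniform probability measure on the disc is $T$-invariant. By Lemma 4.2, each $x\in\operatorname{supp}\mu$ satisfies $\|Tx-Uv\|=\|Ux-Uv\|$ for all $v$ in the disc. The disc has interior points, so $Tx=Ux$. Thus $\mu$ is invariant under the closure of the powers of $U$, which acts transitively on the unit sphere. It follows that

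$$F(t)=\mu\{x:\langle e,x\rangle\le t\}$$

is the same for all unit vectors $e$. Comparing $e$ with $-e$ shows that this distribution has mean zero. So the first integral in (5) vanishes.

Next we show that $\int\langle u,x\rangle\,d\pi\ge0$. If $0$ minimizes $\phi$, this follows from (2). Otherwise put $G(t)=\mu\{\phi\le t\}$. We claim that

$$G(\phi(x))\le F(\langle u,x\rangle),\qquad(x,u)\in\operatorname{supp}\pi.\tag{6}$$

Such a pair is a subsequential limit of $(\hat y^k,\hat u^k)$, so $\|u\|\in\{0,1\}$. If $\|u\|=1$, Lemma 2.1 shows that $\{\phi\le\phi(x)\}$ lies in the half-space $\{x':\langle u,x'\rangle\le\langle u,x\rangle\}$. If $u=0$, then $x$ minimizes $\phi$. In that case (2) shows that $\{\phi\le\phi(x)\}$ lies in $\{x':\langle e,x'\rangle\le0\}$, where $e\in D(0)$ is a unit vector. This proves (6).

The distribution function $G$ of $\phi$ satisfies $\mu\{G(\phi(x))\le s\}\le s$ for $s\in[0,1]$. Hence, by (6),

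$$\pi\{\langle u,x\rangle\le t\}\le\mu\{G(\phi(x))\le F(t)\}\le F(t),\qquad\forall t\in\mathbb R.$$

Thus $\langle u,x\rangle$ stochastically dominates a distribution of mean zero, and its integral is nonnegative.

By (5), $\liminf_i\|y^{k_i}\|=0$. Since $\{k_i\}$ was arbitrary, $y^k\to0$. □

## 5 Counterexamples for all remaining mappings

Nothing is assumed about $T$ outside the given disc, other than nonexpansiveness. The objectives below are maxima of finitely many affine functions. As a subgradient we use the gradient of an active affine function, with ties broken arbitrarily.

**Theorem 5.1** *Let $T$ have a rotating disc with center $p$ that is not exceptional, and let $c>0$. Take $f\equiv p$, $N_k=1$ and*

$$\alpha_k=\frac1{k+m+1},\qquad b_k=\frac c{k+m}.\tag{7}$$

*There is a maximum $\phi$ of finitely many continuous affine functions, minimized on $Fix(T)$ at $p$, with the following property. For each sufficiently large integer $m$, there is a nonempty open set of initial points from which all runs using the above subgradients satisfy*

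$$\liminf_{k\to\infty}\|y^k-Ty^k\|>0.$$

*Proof* Assume $p=0$. If $q\in Fix(T)$, then $\|Uv-q\|\le\|v-q\|$ for all $v$ in the disc. Applying this to $\pm v$ gives $q\perp(U-I)E=E$. Thus $Fix(T)\subset E^\perp$.

Write $u^k=u^{k,0}$, $\tau_k=k+m$ and $Y_k=\tau_ky^k/c$. The algorithm becomes

$$Y_{k+1}=\frac{\tau_{k+1}}c\,T\Big(\frac c{\tau_{k+1}}(Y_k-u^k)\Big).\tag{8}$$

*Case 1: $E\ne H$.* We first control $T$ off the disc. Let $x\in E$ with $\|x\|\le R/2$, and let $w\perp E$. Write $T(x+w)=Ux+\xi+w'$ with $\xi\in E$ and $w'\perp E$. Comparison with a point $v$ of the disc gives

$$2\langle U(x-v),\xi\rangle+\|w'\|^2\le\|w\|^2.$$

Choose $v$ so that $U(x-v)=R\xi/(2\|\xi\|)$, or $v=x$ if $\xi=0$. We obtain

$$R\|\xi\|+\|w'\|^2\le\|w\|^2.\tag{9}$$

Choose unit vectors $e_1\in E$ and $e_2\perp E$. Choose $0\le\Lambda<\Lambda'$ such that $\gamma=(1+\Lambda^2)^{-1/2}$ satisfies $4c\gamma\le R$. Define

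$$\phi(y)=\max\big\{\langle y,e_1\rangle+\Lambda|\langle y,e_2\rangle|,\ \ 2\langle y,e_1\rangle+2\Lambda'|\langle y,e_2\rangle|\big\}.\tag{10}$$

This function is positively homogeneous and has no minimizer on $H$. On $Fix(T)\subset E^\perp$ it is minimized at $0$. Put

$$\delta=\tfrac12\big(\gamma-(1+\Lambda'^2)^{-1/2}\big),\qquad\kappa=\min_{\omega\in E,\ \|\omega\|=1}\big(|\langle\omega,e_1\rangle|+|\langle U\omega,e_1\rangle|\big).$$

Since $e_1$ and $U^{-1}e_1$ span $E$, we have $0<\kappa\le2$. Fix $0<\eta<\kappa\delta/2$, and note that $\eta<\gamma$.

Write $Y_k=X_k+W_k$ with $X_k\in E$ and $W_k\perp E$. Put $\sigma_k=-1$ if the chosen affine function comes from the first expression in (10), and $\sigma_k=1$ otherwise. Then

$$\langle u^k,e_1\rangle=\gamma-\delta-\delta\sigma_k,\qquad\langle u^k,W_k\rangle\ge0.\tag{11}$$

If $\sigma_k=-1$, then $\langle X_k,e_1\rangle\le0$. If $\sigma_k=1$, then $\langle X_k,e_1\rangle\ge-2\Lambda'\|W_k\|$. In both cases

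$$\sigma_k\langle X_k,e_1\rangle\ge|\langle X_k,e_1\rangle|-4\Lambda'\|W_k\|.\tag{12}$$

Start in the open set given by $\gamma m<\|X_0\|<\frac32\gamma m$ and $\|W_0\|<1$. We prove by induction that, for large $m$,

$$\eta\tau_k\le\|X_k\|\le2\gamma\tau_k,\qquad k\ge0.\tag{13}$$

All implied constants below are independent of $k$, $m$ and the run.

Suppose that (13) holds for all indices $j<k$. The $E$-component of the argument of $T$ in (8) then has norm at most $2c\gamma\le R/2$. So (9) and (11) give, for $j<k$,

$$X_{j+1}=U\big(X_j-\langle u^j,e_1\rangle e_1\big)+\xi_j,\qquad\frac{R\tau_{j+1}}c\|\xi_j\|+\|W_{j+1}\|^2\le\|W_j\|^2+1.$$

Summing the inequalities yields

$$\|W_j\|\le\sqrt{\tau_j},\qquad\|\xi_j\|\le\frac cR\quad(j<k),\qquad\sum_{j<k}\|\xi_j\|\le\frac{c(k+1)}{Rm}.\tag{14}$$

Hence $\|X_k\|\le\frac32\gamma m+\gamma k+c(k+1)/(Rm)$. This gives the upper bound in (13) for large $m$.

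For the lower bound, let $v\in E$ solve $v=U(v-(\gamma-\delta)e_1)$. This is possible because $I-U$ is invertible. Then $Z_j=X_j-v$ satisfies

$$Z_{j+1}=U(Z_j+\delta\sigma_je_1)+\xi_j.$$

For $j<k$ and large $m$ we have $\|Z_j\|\ge\eta\tau_j/2$. Put $\omega_j=Z_j/\|Z_j\|$. By (12) and (14),

$$\begin{aligned}\|Z_{j+1}\|&\ge\|Z_j\|+\delta\sigma_j\langle\omega_j,e_1\rangle-\|\xi_j\|\\&\ge\|Z_j\|+\delta|\langle\omega_j,e_1\rangle|-O(m^{-1/2})-\|\xi_j\|.\end{aligned}$$

For $j+1<k$ we also have $\omega_{j+1}=U\omega_j+O(1/m)$, and therefore

$$|\langle\omega_j,e_1\rangle|+|\langle\omega_{j+1},e_1\rangle|\ge\kappa-O(1/m).$$

Summing in consecutive pairs and using (14), we obtain

$$\|X_k\|\ge\gamma m+\big(\kappa\delta/2-O(m^{-1/2})\big)k-O(1).$$

Since $\eta<\gamma$ and $\eta<\kappa\delta/2$, this is at least $\eta\tau_k$ for large $m$, uniformly in $k$. The induction is complete.

Let $P_E$ be the orthogonal projection onto $E$. By (13) and (14), $c\eta\le\|P_Ey^k\|\le R/2$ and $y^k-P_Ey^k\to0$. As $I-U$ is a nonzero multiple of an isometry of $E$,

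$$\liminf_k\|y^k-Ty^k\|\ge c\eta\,\|I-U\|>0.\tag{15}$$

*Case 2: $E=H$.* The disc is not exceptional, so $H=\mathbb R^2$ and $U$ has finite order $q\ge3$. Here $Fix(T)=\{0\}$. Let $e_1,e_2$ be the standard basis. Choose a unit vector $\omega$ such that the numbers $t_j=\langle U^j\omega,e_1\rangle$, $0\le j<q$, are distinct. For $g\in\mathbb R^q$, put

$$u_j=(\cos g_j,\sin g_j),\qquad\Phi(g)=-\frac1q\sum_{j=0}^{q-1}U^{-j}u_j.$$

Then $\Phi(0)=0$. The derivative of $\Phi$ at $0$ is onto, since the vectors $U^{-j}e_2$ span the plane. We can therefore choose $g$ near $0$ and $0<\varepsilon<\min\{1,R/(2c)\}$ such that $\Phi(g)=\varepsilon\omega$ and the points $p_j=c\varepsilon U^j\omega$ satisfy

$$\langle u_j,p_j-p_i\rangle>0\qquad\text{whenever }t_i<t_j.$$

Let $\eta>0$ be smaller than all these inner products, and set

$$\phi(x)=\max_j\Lambda_j\big(\langle u_j,x-p_j\rangle+\eta\big).$$

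Choose the numbers $\Lambda_j>0$ in increasing order of $t_j$, each so large that the $j$th function exceeds all earlier ones at $p_j$. The later functions are negative at $p_j$, while the $j$th is positive there. Hence there is $\zeta\in(0,R/2)$ such that $D(x)=\{u_j\}$ whenever $\|x-p_j\|<\zeta$.

Extend $u_j$ and $p_j$ periodically. Let $\|y^0-p_0\|<\zeta/2$ and $m>4qc/\zeta$. Consider the sequence defined by $Y_0=my^0/c$ and $Y_{k+1}=U(Y_k-u_k)$. The vectors $-U^{-j}u_j$ sum to $q\varepsilon\omega$ over each period, so $\|U^{-k}Y_k-Y_0-k\varepsilon\omega\|\le2q$. Therefore

$$\Big\|\frac{cY_k}{\tau_k}-p_k\Big\|\le\frac{m\|y^0-p_0\|+2qc}{k+m}<\zeta.$$

These points lie in the disc, and $D(cY_k/\tau_k)=\{u_k\}$. By induction, $\{Y_k\}$ is the sequence generated by (8). Thus $y^k-p_k\to0$, and the residual tends to $\|(I-U)p_0\|>0$. □

This completes the proof of Theorem 4.1.

## 6 A sharp bound on the residual

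**Theorem 6.1** *Let $c=\limsup b_k/\alpha_k<\infty$. Then every run satisfies*

$$\limsup_{k\to\infty}\|y^k-Ty^k\|\le\frac c{1-\rho}.\tag{16}$$

*For every $c>0$ and $\rho\in[0,1)$ this bound is best possible, even for proportional steps and $T=-I$ on $\mathbb R^2$.*

*Proof* Put $z^k=y^{k,N_k}$, $\Delta=y^k-y^{k-1}$, $d_k=\|\Delta\|$ and $b=\max\{b_k,b_{k-1}\}$. As in [8], boundedness of the run gives

$$d_{k+1}\le(1-a_k)\|z^k-z^{k-1}\|+M|\alpha_k-\alpha_{k-1}|$$

for some constant $M$.

Choose $n$ to maximize $\langle u^{k,n},-\Delta\rangle$ and $n'$ to maximize $\langle u^{k-1,n'},\Delta\rangle$. Both maxima are at most $d_k$. The vector $y^{k,n}-y^{k-1,n'}$ is within $2b$ of $\Delta$. Apply (2) at whichever of these two points has the larger value of $\phi$. This shows that one of the maxima is at most $2b$. Hence

$$\|z^k-z^{k-1}\|^2\le d_k^2+2b(d_k+2b)+4b^2=(d_k+b)^2+7b^2.$$

Fix $\varepsilon>0$ and put $r_k=\max\{d_k,\varepsilon\}$. Then $\|z^k-z^{k-1}\|\le r_k+b+4b^2/\varepsilon$. For large $k$ we have $b+4b^2/\varepsilon\le(c+\varepsilon)(\alpha_k+|\alpha_k-\alpha_{k-1}|)$, and so

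$$r_{k+1}\le(1-a_k)r_k+a_k\varepsilon+(c+\varepsilon)\alpha_k+(M+c+\varepsilon)|\alpha_k-\alpha_{k-1}|.$$

By (C3) and Lemma 1.1, $\limsup d_k\le\varepsilon+(c+\varepsilon)/(1-\rho)$. Let $\varepsilon\to0$. Since $y^{k+1}-Ty^k\to0$, this proves (16).

For sharpness, first let $\rho=0$. Apply Case 1 of Theorem 5.1 to $T=-I$ on $\mathbb R^2$, with $E$ a line, $R=4c$ and $\Lambda=0$. Then $\kappa=2$, and $\delta\to1/2$ as $\Lambda'\to\infty$. So the lower bound $2c\eta$ in (15) can be made arbitrarily close to $c$.

For general $\rho$, take $f=\rho I$ and divide both sequences in (7) by $1-\rho$. Then $b_k/\alpha_k\to c$, and the iteration is the preceding one with $c$ replaced by $c/(1-\rho)$. □

**Remark 6.1** Convexity of $\phi$ improves the bound by a factor of two. Take $T=-I$, $f=\rho I$, $N_k=1$ and $b_k=c\alpha_k$, and replace the subgradients by the unit vectors $(-1)^{k+1}e$. The residual then tends to $2c/(1-\rho)$.

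**Remark 6.2** Feasibility in Theorem 4.1 cannot be strengthened to convergence. Take $T(x_1,x_2)=(x_1,0)$, $f=0$, $\phi(x)=|x_1+2|+|x_2|$, $N_k=1$, $b_k=\alpha_k$ and $y^0=0$. Use the subgradients $(1,0)$ and $(1,1)$ in sufficiently long alternating blocks. Then both $(-1,0)$ and $(-1/\sqrt2,0)$ are cluster points.
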